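# A short proof of the iteration bound for the inertial Riemannian gradient ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Shao, Xi and Liu state that their inertial Riemannian gradient ADMM (iRG-ADMM) reaches an $\epsilon$-stationary solution in $O(\epsilon^{-2})$ iterations. We give a short proof. Written in terms of the dual residual, the iteration loses its auxiliary sequence, and the required descent follows from one quadratic identity. The proof needs only $\rho>L_{\mathcal B}+2\gamma/(2-\psi)$, a threshold at most half of what the original descent estimate requires. The rate persists at the threshold. Below it the method can cycle, even for some parameters admitted by the original statement. We thus obtain the rate for exactly those parameters for which it is true.

*Key words:* Riemannian manifold; ADMM; Iteration complexity; Penalty threshold; $\epsilon$-stationary solution.

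## 1 Introduction

Many models in control and data analysis restrict a variable to a manifold and penalize a function of it. After splitting, they take the form

$$\min\ \mathcal A(x)+\mathcal B(y)\quad\text{s.t. }\ \mathcal C(x)+y=0,\ x\in\mathbb M,\tag{1}$$

where $\mathbb M\subset\mathbb R^n$ is a compact embedded submanifold, $\mathcal A$ and $\mathcal C:\mathbb R^n\to\mathbb R^m$ are differentiable, and $\mathcal B$ is convex.

Several versions of the alternating direction method of multipliers (ADMM) have been analyzed for linear $\mathcal C$. Li et al. [2] smoothed $\mathcal B$ and obtained an $O(\epsilon^{-4})$ bound. Deng et al. [3] obtained $O(\epsilon^{-3})$ with a growing penalty. Si et al. [4] and Lin et al. [5] reached $O(\epsilon^{-2})$ under additional geometric conditions. For nonlinear $\mathcal C$, Wang et al. [1] introduced iRG-ADMM, and their main result [1, Theorem 7] is an $O(\epsilon^{-2})$ bound.

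The proof in [1] follows the pattern of Zeng et al. [6]. It bounds multiplier increments by primal increments through the Moreau envelope, and then estimates four block updates. It adds a memory term to the Lyapunov function and bounds that function below under a further parameter condition. Finally, it converts four increments back into residuals.

This paper offers the following.

- We argue with the residuals throughout. Our Lyapunov function is the augmented Lagrangian plus a multiple of the squared dual residual. It involves neither the auxiliary sequence nor a memory term, and no bound of multiplier increments by primal increments is needed.
- We find the exact range of penalties for which the rate holds.
- We recover the iteration count of [1], and identify the corrections that its printed form needs.

Some ingredients are borrowed. The expansion (9) and the lower bound (11) are standard; see [2, Lemmas 6 and 7]. The use of the left inequality in (2) to reach a tight penalty threshold is due to Themelis and Patrinos [7], who treat ADMM without a proximal term. A Lyapunov function augmented by a residual also appears in [5]. The estimate (8) for the inertial step is that of [1], and we reprove it. What we add is the identity (10), which handles the relaxed proximal term without loss, and the matching example.

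Section 2 collects preliminaries. Section 3 describes the method, proves the bound (Section 3.2), and compares constants. Section 4 shows that the threshold is exact, and Section 5 concludes.

## 2 Notations and Preliminaries

### 2.1 Notations

Norms are Euclidean for vectors and spectral for matrices. The augmented Lagrangian and the optimal value of (1) are

$$\mathcal L_\rho(x,y,\lambda)=\mathcal A(x)+\mathcal B(y)+\langle\lambda,\mathcal C(x)+y\rangle+\tfrac\rho2\|\mathcal C(x)+y\|^2,$$

$$F^*=\inf_{x\in\mathbb M}\{\mathcal A(x)+\mathcal B(-\mathcal C(x))\}.$$

### 2.2 Moreau envelope

Let $\mathcal B$ be proper, lower semicontinuous and convex, and let $\gamma>0$. Write $P(z)$ for the minimizer of $\mathcal B+\frac\gamma2\|\cdot-z\|^2$. The Moreau envelope has gradient $\nabla M_{\mathcal B}(z)=\gamma(z-P(z))$.

**Definition 1** [1,6] The function $\mathcal B$ has the *implicit Lipschitz subgradient property* with constant $L=L_{\mathcal B}>0$ if $\|\nabla M_{\mathcal B}(z)-\nabla M_{\mathcal B}(z')\|\le L\|P(z)-P(z')\|$ for all $z,z'$.

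This property is ordinary smoothness (compare [7, Lemma 2.1]), so the envelope will not be needed again. In particular, the hypothesis of [1] excludes the $\ell_1$ norm.

**Lemma 1** *Such a function is finite and differentiable on $\mathbb R^m$, its gradient is $L$-Lipschitz, and for all $y,z$,*

$$\tfrac1{2L}\|\nabla\mathcal B(z)-\nabla\mathcal B(y)\|^2\le\mathcal B(z)-\mathcal B(y)-\langle\nabla\mathcal B(y),z-y\rangle\le\tfrac L2\|z-y\|^2.\tag{2}$$

**PROOF.** If $v\in\partial\mathcal B(y)$, then $P(y+v/\gamma)=y$ and $\nabla M_{\mathcal B}(y+v/\gamma)=v$. Hence $\partial\mathcal B$ is single-valued and $L$-Lipschitz on its nonempty domain $D$. Since $\partial\mathcal B$ also has a closed graph, $D$ is closed. Since a subdifferential is nonempty and bounded exactly on the interior of the effective domain, $D$ is open. So $D=\mathbb R^m$, and uniqueness of subgradients gives differentiability. (These facts are [8, Theorems 24.4, 23.4 and 25.1].) The inequalities (2) hold for every convex function with an $L$-Lipschitz gradient [9, Theorem 2.1.5]. ■

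### 2.3 Preliminaries on Riemannian submanifolds

Let $\mathbf{Proj}_x$ be the orthogonal projection onto $\mathcal T_x\mathbb M$, so that $\mathbf{grad}f(x)=\mathbf{Proj}_x\nabla f(x)$. We fix a retraction $\mathbf{Re}$ and a vector transport $\mathbb T$.

**Definition 2** A function $f$ is *$L_{\mathbb M}$-smooth* if $f(\mathbf{Re}_x(v))\le f(x)+\langle\mathbf{grad}f(x),v\rangle+\frac{L_{\mathbb M}}2\|v\|^2$ for all $x\in\mathbb M$ and $v\in\mathcal T_x\mathbb M$.

**Definition 3** A triple $(x,y,\lambda)$ with $x\in\mathbb M$ is *$\epsilon$-stationary* if the residual

$$\mathcal R(x,y,\lambda)=\big(\mathbf{Proj}_x\{\nabla\mathcal A(x)+\nabla\mathcal C(x)^\top\lambda\},\ \nabla\mathcal B(y)+\lambda,\ \mathcal C(x)+y\big)$$

has norm at most $\epsilon$. By Lemma 1, this is the notion used in [1].

## 3 The inertial Riemannian gradient ADMM

**Assumption 1**

(i) $\mathcal B$ satisfies Definition 1.

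(ii) $\|\nabla\mathcal C(x)\|\le\mathbf B_C$ on $\mathbb M$.

(iii) The functions $\mathcal L_\rho(\cdot,y^k,\lambda^k)$ met by the algorithm are $L_{\mathbb M}$-smooth.

These conditions are contained in [1, Assumption 1]. The further hypothesis $\inf(\mathcal A+\mathcal B)>-\infty$ made there is unnecessary, since $F^*$ is finite by compactness.

### 3.1 Description of iRG-ADMM

**Algorithm 1** [1] Choose $\gamma,\rho>0$, $\psi\in(0,2)$, $0<\alpha\le\min\{1,1/(2L_{\mathbb M})\}$, and $(x^0,y^0,\hat y^{-1},\lambda^0)$ with $x^0\in\mathbb M$. For $k=0,1,\dots$:

1. Set $g_k=\mathbf{grad}_x\mathcal L_\rho(x^k,y^k,\lambda^k)$.
2. Set $h_k=g_k-\mathbb T_{x^{k-1}}^{x^k}(d_{k-1})$, with $h_0=0$. Set $\varphi_k=\min\{\alpha\|g_k\|/\|h_k\|,1\}$, with $\varphi_k=1$ if $h_k=0$. Then set $d_k=g_k+\varphi_kh_k$ and $x^{k+1}=\mathbf{Re}_{x^k}(-\alpha d_k)$.
3. Set $\hat y^k=(1-\psi)\hat y^{k-1}+\psi y^k$.
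4. Set $y^{k+1}=\operatorname{argmin}_y\{\mathcal L_\rho(x^{k+1},y,\lambda^k)+\frac\gamma2\|y-\hat y^k\|^2\}$.
5. Set $\lambda^{k+1}=\lambda^k+\rho(\mathcal C(x^{k+1})+y^{k+1})$.

Let $\mathcal L_k$ and $\mathcal R_k$ be the values of $\mathcal L_\rho$ and $\mathcal R$ at $(x^k,y^k,\lambda^k)$. The primal and dual residuals are

$$r_k=\mathcal C(x^k)+y^k,\qquad u_k=\nabla\mathcal B(y^k)+\lambda^k.$$

For $k\ge1$, Step 5 and the optimality condition of Step 4 give

$$u_k=\gamma(\hat y^{k-1}-y^k).\tag{3}$$

**Remark 2** Put $j=0$ if the initial point satisfies (3), and $j=1$ otherwise. We measure progress from iterate $j$. The choice $j=1$ is always valid, including when $\hat y^0$ is prescribed directly.

### 3.2 Convergence analysis

We use the constants

$$\omega=\frac{\psi}{2-\psi},\quad\mu=\frac{2\gamma}{2-\psi}=\gamma(1+\omega),\quad\kappa=L+\mu,\quad\theta=1-\frac\kappa\rho,\quad c=\frac{\alpha-\alpha^3}2.$$

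The idea is to express the iteration through the sum and the difference of consecutive dual residuals. For $k>j$, let

$$p_k=u_k+u_{k-1},\quad q_k=u_k-u_{k-1},\quad\Delta_k=y^k-y^{k-1},\quad s_k=\nabla\mathcal B(y^k)-\nabla\mathcal B(y^{k-1}).$$

Step 3 and (3) give $\gamma\Delta_k=(1-\psi)u_{k-1}-u_k$. Thus Steps 3–5 reduce to

$$-\mu\Delta_k=q_k+\omega p_k,\qquad\rho r_k=q_k-s_k.\tag{4}$$

The second relation and the Cauchy–Schwarz inequality yield

$$\rho^2\|r_k\|^2\le\kappa G_k,\qquad\text{where }G_k:=\|s_k\|^2/L+\|q_k\|^2/\mu.\tag{5}$$

Our Lyapunov function is

$$\Phi_k=\mathcal L_k+\frac{1+\psi}{2\gamma}\|u_k\|^2.\tag{6}$$

**Lemma 3** *Let Assumption 1 hold and let $\rho\ge\kappa$. Then $\Phi_k\ge F^*$ for all $k$, and for $k>j$,*

$$\Phi_{k-1}-\Phi_k\ge c\|g_{k-1}\|^2+\theta G_k+\frac\omega{2\gamma}\|p_k\|^2+\frac{\theta\rho}2\|\Delta_k\|^2.\tag{7}$$

**PROOF.** Write $g=g_{k-1}$ and $d=d_{k-1}$, and drop the index $k$ from $p,q,s,\Delta$. Step 2 ensures $\|d-g\|\le\alpha\|g\|$. Since $\alpha L_{\mathbb M}\le\frac12$,

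$$\begin{aligned}\mathcal L_{k-1}-\mathcal L_\rho(x^k,y^{k-1},\lambda^{k-1})&\ge\alpha\langle g,d\rangle-\tfrac\alpha4\|d\|^2\\&=\tfrac\alpha2\big(\|g\|^2-\|d-g\|^2\big)+\tfrac\alpha4\|d\|^2\ \ge\ c\|g\|^2.\end{aligned}\tag{8}$$

Next, substitute $\lambda^{k-1}=\lambda^k-\rho r_k$ and $\mathcal C(x^k)+y^{k-1}=r_k-\Delta$, and apply the left inequality of (2):

$$\begin{aligned}\mathcal L_\rho(x^k,y^{k-1},\lambda^{k-1})-\mathcal L_k&=\mathcal B(y^{k-1})-\mathcal B(y^k)-\langle\lambda^k,\Delta\rangle+\tfrac\rho2\|\Delta\|^2-\rho\|r_k\|^2\\&\ge\tfrac1{2L}\|s\|^2-\langle u_k,\Delta\rangle+\tfrac\rho2\|\Delta\|^2-\rho\|r_k\|^2.\end{aligned}\tag{9}$$

Split $\frac\rho2\|\Delta\|^2$ according to $\rho=L+\mu+\theta\rho$. The first part is at least $\frac1{2L}\|s\|^2$. For the second part, (4) and $u_k=(p+q)/2$ give the identity

$$\begin{aligned}\tfrac\mu2\|\Delta\|^2-\langle u_k,\Delta\rangle&=\frac1{2\mu}\big\langle q+\omega p,\ 2q+(1+\omega)p\big\rangle\\&=\frac{\|q\|^2}\mu+\frac\omega{2\gamma}\|p\|^2+\frac{1+\psi}{2\gamma}\langle p,q\rangle.\end{aligned}\tag{10}$$

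Here $\langle p,q\rangle=\|u_k\|^2-\|u_{k-1}\|^2$. Also $G_k-\rho\|r_k\|^2\ge\theta G_k$ by (5). Adding (8) and (9) therefore gives (7).

Finally, the right inequality of (2) with $y=y^k$ and $z=-\mathcal C(x^k)$ gives

$$\mathcal L_k\ge F^*+\langle u_k,r_k\rangle+\frac{\rho-L}2\|r_k\|^2\ge F^*-\frac{\|u_k\|^2}{2(\rho-L)}.\tag{11}$$

As $\rho-L\ge\mu>\gamma$, it follows that $\Phi_k\ge F^*$. ■

**Theorem 4** *Let Assumption 1 hold, with $\alpha<1$ and $\rho>L+2\gamma/(2-\psi)$. Put $\beta=\mathbf B_C+1/\rho$. Then*

$$\sum_{k>j}\|\mathcal R_k\|^2\le K(\Phi_j-F^*),\qquad K=\frac1c+\frac{(\beta\sqrt\kappa+\sqrt\mu/2)^2}{\theta}+\frac\gamma{2\omega}.$$

*In particular, $(x^k,y^k,\lambda^k)$ is $\epsilon$-stationary for some $k\le j+1+K(\Phi_j-F^*)/\epsilon^2$.*

**PROOF.** We have $\mathcal R_k=(g_k-\rho\,\mathbf{Proj}_{x^k}\nabla\mathcal C(x^k)^\top r_k,\ u_k,\ r_k)$. By (5) and $u_k=(p_k+q_k)/2$,

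$$\|\mathcal R_k\|\le\|g_k\|+\big(\beta\sqrt\kappa+\sqrt\mu/2\big)\sqrt{G_k}+\tfrac12\|p_k\|.$$

The Cauchy–Schwarz inequality gives $\|\mathcal R_k\|^2\le K\big(c\|g_k\|^2+\theta G_k+\frac\omega{2\gamma}\|p_k\|^2\big)$. Summing over $k>j$ and applying Lemma 3 proves the bound. Consequently, at most $K(\Phi_j-F^*)/\epsilon^2$ indices $k>j$ have $\|\mathcal R_k\|>\epsilon$. ■

### 3.3 Comparison with the original constants

The proof of the rate is complete. This subsection only translates the bound into the form printed in [1], namely

$$T=\frac{8\,\mathbf L(\rho)^2\,(\mathcal F_0-\inf(\mathcal A+\mathcal B))}{\zeta^*\epsilon^2},\qquad\mathbf L(\rho)=\frac{(\mathbf B_C+1)(L+2\gamma)}\rho+\frac\gamma\psi+1.\tag{12}$$

Here $\mathcal F_k=\mathcal L_k+\frac\gamma2\|y^k-\hat y^k\|^2+\frac{2\gamma^2}\rho\|\hat y^k-\hat y^{k-1}\|^2$. The constant $\zeta^*>0$ is only asserted to exist. The value supplied by the descent estimate [1, (6)] is

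$$\zeta=\min\Big\{c,\ \frac\gamma2-\frac{2(L+\gamma)^2}\rho,\ \frac\gamma{2\omega}-\frac{2\gamma^2}\rho\Big\}.$$

Three points in (12) need care.

- The parameter conditions of [1] do not imply $\zeta>0$, although the argument there requires it.
- For an arbitrary start, $\mathcal F_0$ must be replaced by $\mathcal F_j$. Otherwise a constant $\mathcal C$ and $\lambda^0=-tr_0\ne0$ make $T$ negative for large $t$.
- The estimate of the first block of $\mathcal R_k$ in [1] omits the factor $\rho$ in front of $r_k$. Restoring it turns $\mathbf L(\rho)$ into $\tilde{\mathbf L}=\beta(L+2\gamma)+\gamma/\psi+1$.

**Corollary 5** *Let Assumption 1 hold and let $\zeta>0$.*

*(i) Some iterate with $k\le j+2+8\tilde{\mathbf L}^2(\mathcal F_j-F^*)/(\zeta\epsilon^2)$ is $\epsilon$-stationary.*

*(ii) Suppose $\hat y^{-1}=y^0$ and $\lambda^0=-\nabla\mathcal B(y^0)$. Then $(x^k,y^k,\lambda^k+\rho r_k)$, whose multiplier is formed in Step 1, is $\epsilon$-stationary for some $k\le1+8\mathbf L(\rho)^2(\mathcal F_0-F^*)/(\zeta\epsilon^2)$.*

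We have $F^*\ge\inf(\mathcal A+\mathcal B)$. The conditions of [1] also force $\rho>1$, so that $\tilde{\mathbf L}\le\rho\mathbf L(\rho)$. Up to start-up and rounding, (i) therefore gives (12), started at $\mathcal F_j$, with $\zeta^*=\zeta/\rho^2$. Part (ii) gives (12) with $\zeta^*=\zeta$.

**PROOF.** Put $a=(L+\gamma)/\rho$ and $b=\gamma\omega/\rho$. Then $2\zeta\le\gamma(1-4a)$ and $2\zeta\omega\le\gamma(1-4b)$. Hence $a,b<\frac14$ and $\theta=1-a-b>\frac12$. Using $\mu=2\gamma\omega/\psi$, we also get

$$2\zeta\kappa\le(L+2\gamma)^2,\qquad\frac{\zeta\mu}2\le\frac{\gamma^2}{\psi^2},\qquad\frac{\zeta\gamma}{2\omega}\le\frac{\gamma^2}{4\psi^2}.\tag{13}$$

(i) By (13), $\zeta K\le2\tilde{\mathbf L}^2$. Theorem 4 may be restarted at $k=j+1$, so it suffices to show $\Phi_k-F^*\le4(\mathcal F_j-F^*)$ for this $k$. By (3) and (4), $\rho r_k=\gamma(\hat y^j-\hat y^{j-1})-(s_k+\gamma\Delta_k)$, whence

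$$\rho\|r_k\|^2\le\tfrac{2\gamma^2}\rho\|\hat y^j-\hat y^{j-1}\|^2+\tfrac\gamma2\|\Delta_k\|^2.$$

Since $\hat y^j-y^j=\Delta_k+u_k/\gamma$, inequalities (8) and (9) now give $\mathcal F_j\ge\mathcal L_k+\frac1{2\gamma}\|u_k\|^2$. By (11) and $\rho-L>4\gamma$, this implies $\mathcal F_j-F^*\ge\frac3{8\gamma}\|u_k\|^2$. Thus $\Phi_k\le\mathcal F_j+\|u_k\|^2/\gamma\le\mathcal F_j+\frac83(\mathcal F_j-F^*)$.

(ii) Here $j=0$ and $\Phi_0=\mathcal F_0$. The residual of the shifted triple is $(g_k,\ \frac12p_k+\frac32q_k-s_k,\ r_k)$. Using $\|s_k\|\le L\|\Delta_k\|$ and the last term of (7), the proof of Theorem 4 applies with

$$K'=\frac1c+\frac\gamma{2\omega}+\frac1\theta\Big(\frac{9\mu}4+\frac{2L^2}\rho+\frac\kappa{\rho^2}\Big).$$

Since $\theta\ge\frac34\max\{1-4a,1-4b\}$, we have $\zeta/\theta\le\frac{2\gamma}3\min\{1,1/\omega\}$. Together with $2L^2/\rho\le\gamma/2$, (13) and $\psi<2$, this gives

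$$\zeta K'\le1+\frac{\gamma^2}{4\psi^2}+\frac{3\gamma^2}\psi+\frac{\gamma^2}3+\frac{(L+2\gamma)^2}{\rho^2}\le8\mathbf L(\rho)^2.\qquad■$$

## 4 Sharpness of the penalty condition

The parameters not covered by Theorem 4 all have $\zeta\le0$, so the argument of [1] does not reach them either. We now settle them.

**Proposition 6** *Let $L,\gamma>0$, $\psi\in(0,2)$, $\alpha\in(0,1]$ and $0<\rho<\kappa$. There are a problem on the unit circle, with $\mathcal A+\mathcal B$ bounded below, and a run of Algorithm 1 satisfying Assumption 1, such that $\inf_k\|\mathcal R_k\|>0$.*

**PROOF.** Write $x=(\cos t,\sin t)$, and use the exponential retraction and parallel transport. Choose $\tau\in(0,\frac12)$ with $4\tau=(1+\alpha)\cos\tau$. Then choose $b,\eta>0$ with

$$b\sin\tau=(1+2\kappa/\rho)\eta,\qquad(\kappa-\rho)b\eta=1/(2\alpha).$$

Set $\mathcal C(x)=bx_2$, $\mathcal A=-\frac\rho2\mathcal C^2$ and $\mathcal B(y)=\frac L2y^2$. Let $t_0\in(-\tau,1)$ solve $t_0-\frac12\cos t_0=-\tau$. We claim that

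$$t_k=(-1)^k\tau\ \ (k\ge1),\qquad y^k=(-1)^{k+1}\eta,\qquad\lambda^k=-\kappa y^k,\qquad\hat y^{k-1}=-\omega y^k$$

is a run of the algorithm.

Step 3 holds because $(2-\psi)\omega=\psi$. For $k\ge1$ we have $\rho r_k=-2\kappa y^k=\lambda^k-\lambda^{k-1}$, which is Step 5. Both sides of (3) equal $-\mu y^k$, which verifies Step 4.

Up to a constant, $\mathcal L_\rho(\cdot,y^k,\lambda^k)$ equals $(-1)^k\sin t/(2\alpha)$. It is thus $L_{\mathbb M}$-smooth with $L_{\mathbb M}=1/(2\alpha)$, and $g_k=(-1)^k\cos t_k/(2\alpha)$. Since $d_0=g_0>0$, the first step leads to $t_1=-\tau$. For $k\ge1$, the scalars $g_k$ and $d_{k-1}$ have opposite signs by induction, so $d_k=(1+\alpha)g_k$. The choice of $\tau$ then gives $t_{k+1}=-t_k$.

Finally, $\|\mathcal R_k\|\ge|u_k|=\mu\eta$ for every $k$. ■

For example, take $L=\gamma=1$, $\psi=1.9$, $\rho=16$ and $\alpha=\frac12$. These values meet the conditions $\psi\in(0.5,2)$ and $\rho\ge\max\{4(L+\gamma)^2/\gamma,\ 4\psi^2/(4\psi^2-1)\}$ of [1], yet $\kappa=21$. So the printed conditions do not suffice.

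The example would be excluded by demanding one constant $L_{\mathbb M}$ for all $(y,\lambda)\in\mathbb R^m\times\mathbb R^m$, but that reading is degenerate. Scaling $\lambda$ would force $\mathcal C\circ\mathbf{Re}_x$ to be affine, hence constant by compactness.

**Remark 7** In the endpoint cases $\alpha=1$ or $\rho=\kappa$, provided $\rho\ge\kappa$, we still have $\sum_k\|\mathcal R_k\|^2<\infty$, and hence the rate $O(\epsilon^{-2})$.

(i) Keeping the term $\frac\alpha4\|d\|^2$ in (8) shows that $(d_k)$ is square summable. The vector $g_k$ is a convex combination of $d_k$ and the transport of $d_{k-1}$. By compactness, transports along bounded steps have uniformly bounded norms. So $(g_k)$ is square summable even if $\alpha=1$. For $\rho>\kappa$, the residual estimate in Theorem 4 finishes the argument.

(ii) Let $\rho=\kappa$. The term $G_k-\rho\|r_k\|^2$ in the proof of Lemma 3 then equals $\frac{L\mu}\kappa\|s_k/L+q_k/\mu\|^2$, and we keep it. Write $\equiv$ for equality up to a square-summable sequence. Then $p_k\equiv0$ and $s_k/L\equiv-q_k/\mu$, so (4) gives $r_k\equiv-\Delta_k\equiv2u_k/\mu\equiv-r_{k-1}$. Hence

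$$3r_k\equiv r_k-r_{k-1}-\Delta_k=\mathcal C(x^k)-\mathcal C(x^{k-1})=O(\|d_{k-1}\|).$$

Thus $r_k\equiv u_k\equiv0$, and $\mathcal R_k\equiv0$.

## 5 Conclusion

The iteration bound for iRG-ADMM follows from a single descent inequality once the auxiliary sequence is replaced by the dual residual. In effect, the relaxed proximal term adds $2\gamma/(2-\psi)$ to the Lipschitz constant of $\nabla\mathcal B$. The $O(\epsilon^{-2})$ rate holds for all admissible problems exactly when the penalty is at least this sum. By Lemma 1, nonsmooth regularizers require different hypotheses or different methods, such as those of [2–5].
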